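# Linear Stochastic Systems with i.i.d. Uncertainties: Trade-offs between LMI Size, Slack Variables and Conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a Linear Matrix Inequality (LMI) must be to encode the covariance recursion of a linear system with i.i.d. random matrices, $n\ge4$ states and $2\le m\le n$ inputs. In the usual convexifying variables, $m(m+1)/2$ scalar slack variables are known to give an exact LMI of size $2n+m$. We first show that, for large $m$ and almost all second moments, giving up a fixed fraction of these variables forces a size of order $n^2m$. For $m\le n/2$, our bounds match up to a constant for every budget up to $m(m-1)/2$. Without slack variables, we find the least size exactly when the rows of the input matrix are centered and uncorrelated. For isotropic noise it is given by Hurwitz's sums-of-squares problem. We then let an LMI without slack variables overestimate the multiplicative noise covariance by a factor $1+\varepsilon\le2$. Size $O(n^2/\varepsilon^2)$ always suffices, and for $m$ proportional to $n$ the worst-case size has order $n^2\min\{n,\varepsilon^{-2}\}$. Counterparts without slack variables are proved for the stationary inequality used in state-feedback design.

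## 1 Introduction

Covariance recursions enter stochastic predictive control, covariance steering and mean-square stabilization as convex constraints. With multiplicative uncertainties, the LMIs that express them can be large. The necessary and sufficient synthesis condition of [2] has size up to $n+n^2(n+m)$. This led Moussa, Peaucelle, Hosoe and Fiacchini [1] to a sufficient condition of size $4n^2+nm$, whose conservatism they assess through the largest admissible noise variance. No bound on that conservatism is given, and on one of their examples the condition fails even at very low variance. Another remedy, used for instance in [3], is a slack matrix that bounds the input covariance.

Size can therefore be reduced by accepting conservatism or by adding variables. We ask how much of either is needed, when every possible LMI is allowed to compete.

Existing lower bounds do not answer this. Those based on the degree of the boundary [4] or on dimension [5,6] are $O(n^2)$ for the sets studied here. Those that allow any number of slack variables [7,8] cannot exceed $2n+m$. The exponential bounds of [9] and the nonexistence result of [10] concern other cones.

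In this paper, we prove lower bounds that reach the order $n^2m$ and depend explicitly on the number of slack variables or on the conservatism. The first kind holds for almost every system, and the second for an explicit one.

Several tools are borrowed. Rescaling a pencil to block form and differentiating its kernel at a point of constant rank both appear in [10]. Bounding a matrix size by a second-order rank goes back to [11]. Parameter counts for generic instances are used in [7], and the rank estimate that ends Section 5 is used in [12]. Our conservative LMI comes from random compression of a completely positive map. This is the method of [13], where it carries a logarithmic factor and an additive error; see [14] for related results on polynomial maps.

### Paper structure

Section 2 states the problems, and Section 3 recalls the exact constructions. Sections 4 and 5 treat slack variables and conservatism, respectively. Section 6 turns to stabilization, and Section 7 lists what remains open.

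### Notation

$\mathbb S^n$ is the space of real symmetric matrices of order $n$, ordered by $\succeq$. The $e_i$ are the canonical basis vectors. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The linear part of an affine map $L$ is $L'$. The letters $c,C$ denote positive absolute constants. The Hurwitz number $n*m$ is the least number of squares of real bilinear forms on $\mathbb R^n\times\mathbb R^m$ whose sum is $\|v\|^2\|h\|^2$.

## 2 Problem statement

Consider
$$x_{k+1}=A(\xi_k)x_k+B(\xi_k)u_k+w_k,$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $n\ge4$ and $2\le m\le n$. The sequences $(\xi_k)$ and $(w_k)$ are i.i.d. and independent of each other. The noise $w_k$ is centered with covariance $W\succ0$. The matrices $A=A(\xi_0)$ and $B=B(\xi_0)$ are square integrable, with means $\bar A,\bar B$ and centered parts $\tilde A,\tilde B$.

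Under a gain $K$, a covariance $X$ is mapped to $\mathcal T_K(X)+W$, where
$$\mathcal T_K(X)=\mathbb E[(A+BK)X(A+BK)^\top].$$
This operator is represented in [1] by the matrix $M(K)$. The terms due to a given nominal trajectory can be absorbed into $W$. With $Y=KX$, one step of the recursion and its stationary version give the sets
$$\mathcal C=\{(X,Y,X_+):X\succ0,\ X_+\succ\mathcal T_{YX^{-1}}(X)+W\},$$
$$\mathcal S=\{(X,Y):(X,Y,X)\in\mathcal C\}.$$
The gains $YX^{-1}$ with $(X,Y)\in\mathcal S$ are exactly the mean-square stabilizing ones, that is, those with $\rho(M(K))<1$. Let $\mathcal C_\varepsilon\subseteq\mathcal C$ and $\mathcal S_\varepsilon\subseteq\mathcal S$ be the sets obtained when $\tilde A$ and $\tilde B$ are multiplied by $\sqrt{1+\varepsilon}$.

**Definition 1.** An LMI of size $N$ with $d$ slack variables is an affine map $L(p,s)\in\mathbb S^N$, with $s\in\mathbb R^d$. It describes the set of $p$ such that $L(p,s)\succ0$ for some $s$.

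- $N(d)$ is the least size of an LMI with at most $d$ slack variables that describes $\mathcal C$.
- $N_\varepsilon$ is the least size of an LMI without slack variables that describes a set lying between $\mathcal C_\varepsilon$ and $\mathcal C$.
- $N^{\rm st}_\varepsilon$ is defined in the same way from $\mathcal S_\varepsilon$ and $\mathcal S$.

Several LMIs count as one block-diagonal LMI, and the coefficients may depend on the system in any way.

We address three problems. **First**, we determine how $N(d)$ decreases with $d$. **Second**, we determine how $N_\varepsilon$ decreases with $\varepsilon$. **Third**, we examine whether imposing $X_+=X$ makes the description smaller.

## 3 Existing exact descriptions

Define $\Phi:\mathbb S^m\to\mathbb S^n$ by $\Phi(U)=\mathbb E[BUB^\top]$. The affine change of variable
$$Z=X_+-W-\mathbb E[AXA^\top+BYA^\top+AY^\top B^\top]$$
maps $\mathcal C$ onto the open convex cone
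$$\mathcal K_\Phi=\{(X,Y,Z):X\succ0,\ Z\succ\Phi(YX^{-1}Y^\top)\}.$$

Let $r(\Phi)$ be the least $r$ for which $\Phi(U)=\sum_{i=1}^rB_iUB_i^\top$ for all *symmetric* $U$. Equivalently, it is the least number of squares of bilinear forms whose sum is $v^\top\Phi(hh^\top)v$. One has $r(\Phi)\le nm$.

The next proposition interpolates between a Schur complement, as in [2], and the slack matrix of [3].

**Proposition 1.** If $\Phi\neq0$, then $N(0)\le n(r(\Phi)+1)$. For every integer $0\le\kappa\le m$,
$$N\big(\kappa(\kappa+1)/2\big)\le n^2(m-\kappa)+2n+\kappa .$$

**Proof.** The first bound is given by
$$\begin{pmatrix}Z&[B_1Y\ \cdots\ B_rY]\\ *&I_r\otimes X\end{pmatrix}\succ0.\tag{1}$$
For the second, project $B$ orthogonally in $L^2$ onto the span of the entries of its last $m-\kappa$ columns. This gives
$$\Phi(U)=\sum_{i\le n(m-\kappa)}B_iUB_i^\top+\Phi_1(U_{11}),$$
where $U_{11}$ is the leading block of order $\kappa$ and $\Phi_1$ preserves the order. Let $Y_1$ consist of the first $\kappa$ rows of $Y$. Introduce $S\in\mathbb S^\kappa$, impose $\left(\begin{smallmatrix}S&Y_1\\ *&X\end{smallmatrix}\right)\succ0$, and replace $Z$ by $Z-\Phi_1(S)$ in (1). ∎

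The following standard facts are used below.

- *Finsler's lemma.* If $Q\succeq0$, then $P+tQ\succ0$ for some $t$ if and only if $P$ is positive definite on $\ker Q$.
- *Duality.* If $L\succ0$ is feasible and an affine function $\ell$ has infimum $0$ on its solution set, then $\ell=\operatorname{tr}(\Lambda L)$ for some $\Lambda\succeq0$.
- *Semialgebraic sets* [15]. A semialgebraic family of nonempty sets has a semialgebraic selection. Semialgebraic maps on $\mathbb R^k$ are $C^2$ on a dense open set. Semialgebraic maps do not increase dimension.

## 4 Size versus number of slack variables

This section first extracts a sum-of-squares identity from an arbitrary exact LMI, and shows that the LMI contains $n$ mutually orthogonal identities of this kind. We then bound the number of squares.

### 4.1 Certificates extracted from an exact LMI

**Definition 2.** A certificate of type $(a,b,d)$ for $\Phi$ consists of linear maps $\mathcal E:\mathbb S^n\times\mathbb R^d\to\mathbb S^b$ and $T:\mathbb R^m\to\mathbb R^{a\times b}$, and a homogeneous quadratic map $\chi:\mathbb R^m\to\mathbb R^d$, such that:

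- **(C1)** for every $z\in\mathbb R^n$ there is $s$ with $\mathcal E(zz^\top,s)\succeq0$;
- **(C2)** for every $v\in\mathbb R^n$ there is $\Lambda_v\succeq0$ with $\operatorname{tr}(\Lambda_v\mathcal E(Z,s))=v^\top Zv$ for all $(Z,s)$;
- **(C3)** $\mathcal E(\Phi(hh^\top),\chi(h))=T(h)^\top T(h)$ for all $h$.

We need one elementary identity. Let $Q(\cdot)$ and $R(\cdot)$ be $C^2$ matrix functions near a point $K$, with $Q$ symmetric and $QR\equiv0$. We omit the argument at $K$ and write $\dot R(H)$ for the derivative in the direction $H$. Then
$$Q\dot R(H)=-\dot Q(H)R,\qquad R^\top Q(K+H)R=\dot R(H)^\top Q\dot R(H)+o(\|H\|^2).\tag{2}$$
The second relation holds because its left side is unchanged when $R$ is replaced by $R-R(K+H)$.

**Lemma 1.** If an LMI of size $N$ with at most $d$ slack variables describes $\mathcal K_\Phi$, then $\Phi$ has a certificate of type $(a,b,d)$ with $b+na\le N$.

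**Proof.** *Lifting the closure.* Suppose that $L'(0,s_0)\succeq0$ for some $s_0\ne0$. By Finsler's lemma, compressing $L$ to the kernel of this matrix removes one slack variable and preserves the described set. We may therefore assume that no such $s_0$ exists. Unused variables can be restored in the certificate at the end.

Fix $p_0\in\mathcal K_\Phi$. For $p\in\overline{\mathcal K}_\Phi$ and $t>0$, choose $s_t$ with $L(p_0+tp,s_t)\succ0$. The vectors $s_t/t$ stay bounded as $t\to\infty$, since otherwise division by $\|s_t\|$ would produce an excluded $s_0$. Hence
$$\text{every }p\in\overline{\mathcal K}_\Phi\text{ admits an }s\text{ with }L'(p,s)\succeq0.\tag{3}$$

*Choice of a gain.* For $1\le l\le n$ and $y\in\mathbb R^m$, the point
$$p_l(y)=(e_le_l^\top,\ ye_l^\top,\ \Phi(yy^\top))$$
lies in $\overline{\mathcal K}_\Phi$. Select $s_l(y)$ semialgebraically in (3). For $K\in\mathbb R^{m\times n}$, set
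$$P_l(K)=L'(p_l(Ke_l),s_l(Ke_l))\succeq0,\qquad P=\sum_lP_l .$$
Among the $K$ for which each $s_l$ is $C^2$ near $Ke_l$, fix one that maximizes the rank of $P$. The rank is constant near $K$. Hence $\ker P(\cdot)$ has a local $C^2$ basis $R(\cdot)\in\mathbb R^{N\times b}$, and $P_lR\equiv0$ for every $l$. Define
$$\mathcal E(Z,s)=R^\top L'((0,0,Z),s)R .$$

*Verification.* Property (C1) follows from (3). For (C2), consider
$$\ell_v(X,Y,Z)=v^\top\big[Z-\Phi(KY^\top+YK^\top-KXK^\top)\big]v .$$
This form is nonnegative on $\mathcal K_\Phi$, because $(Y-KX)X^{-1}(Y-KX)^\top\succeq0$. By duality, $\ell_v=\operatorname{tr}(\Lambda L')$ with $\Lambda\succeq0$. Since $\ell_v$ vanishes at each $p_l(Ke_l)$, we have $\operatorname{tr}(\Lambda P)=0$. Thus $\Lambda=R\Lambda_vR^\top$ with $\Lambda_v\succeq0$, which proves (C2).

For $i\ne l$, the function $P_i$ is constant in the direction $he_l^\top$. Hence $P_i\dot R(he_l^\top)=0$ by (2). Put $T_l(h)=P^{1/2}\dot R(he_l^\top)$, and let $\chi_l$ be the quadratic Taylor term of $s_l$ at $Ke_l$. Comparing quadratic terms in (2), with $Q=P_l$, gives (C3) for $(T_l,\chi_l)$.

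The same relations give $T_i(h')^\top T_l(h)=0$ for $i\ne l$. The $n$ spaces $\sum_h\operatorname{range}T_l(h)$ are therefore mutually orthogonal in the range of $P$, whose dimension is $N-b$. One of them has dimension $a\le(N-b)/n$. ∎

The map $\mathcal E$ is unknown and has many parameters. The next lemma isolates a part of it that has few. Say that $\omega\in\mathbb R^b$ is *attached* to $v$ if it lies in the range of some $\Lambda_v$ satisfying (C2). In that case,
$$v^\top z=0\ \text{ and }\ \mathcal E(zz^\top,s)\succeq0\quad\Longrightarrow\quad\mathcal E(zz^\top,s)\,\omega=0.\tag{4}$$

**Lemma 2.** Consider a certificate, linearly independent vectors $v_i$, and vectors $\omega_i$ attached to them. Put $g_{ij}=\omega_i^\top\mathcal E\,\omega_j$.

(a) There are a linear map $\bar s:\mathbb S^n\to\mathbb R^d$, scalars $c_{ij}$ and vectors $\gamma_{ij}$ such that, for $i\ne j$,
$$g_{ij}(Z,s)=c_{ij}\,v_i^\top Zv_j+\gamma_{ij}^\top(s-\bar s(Z)).$$

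(b) One can choose independent $v_1,\dots,v_{n-1}\in\mathbb Q^n$ and attached $\omega_i$ so that the forms $g_{ij}$, $i<j$, are linearly independent.

**Proof.** (a) Complete the $v_i$ to a basis, with dual basis $(z_\alpha)$. As $z$ ranges over the vectors $z_\alpha$ and $z_\alpha+z_\beta$, $\alpha<\beta$, the matrices $zz^\top$ form a basis of $\mathbb S^n$. Let $\bar s$ send each of them to a vector given by (C1). By (4), the form $g_{ij}(Z,\bar s(Z))$ vanishes on this basis, except possibly at $z=z_i+z_j$. The form $v_i^\top Zv_j$ equals $1$ there and vanishes on the rest of the basis. The first is thus a multiple of the second.

(b) Select $\Lambda_v$ semialgebraically. Then $\Omega(v)=\Lambda_v^{1/2}$ is $C^1$ near some $v_0\ne0$. Let $u_1,\dots,u_{n-1}$ be an orthonormal basis of $v_0^\perp$. For each $z=u_\alpha+u_\beta$, $\alpha<\beta$, let $\mathcal E_z\succeq0$ be a matrix given by (C1). By (C2),
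$$\|\mathcal E_z^{1/2}\Omega(v)\|_F=|v^\top z| .$$
Both sides vanish at $v_0$, so $\|\mathcal E_z^{1/2}\dot\Omega(u)\|_F=|u^\top z|$ for all $u$. By linearity, $\mathcal E_z^{1/2}\dot\Omega(u)=(u^\top z)F_z$ for some matrix $F_z\ne0$.

Choose $\theta$ with $F_z\theta\neq0$ for these finitely many $z$. Take $v_i=v_0+\delta u_i$ and $\omega_i=\Omega(v_i)\theta$. As $\delta\to0$,
$$\delta^{-2}\,\omega_i^\top\mathcal E_z\,\omega_j\to(u_i^\top z)(u_j^\top z)\|F_z\theta\|^2 .$$
For $i<j$, the limit is nonzero exactly when $(i,j)=(\alpha,\beta)$. The $g_{ij}$ are therefore independent for small $\delta\neq0$. By continuity of $\Omega$, this persists when the $v_i$ are moved to nearby rational vectors. ∎

### 4.2 Almost every system

Let $\Sigma_B=\mathbb E[\operatorname{vec}(B)\operatorname{vec}(B)^\top]$, and put
$$\mu=\frac{m(m+1)}2,\qquad\nu=\frac{(n-1)(n-2)}2 .$$
"Almost every" refers to Lebesgue measure on positive definite matrices. The following proposition holds for all $n\ge3$ and all $m$.

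**Proposition 2.** For almost every $\Sigma_B$, every certificate of type $(a,b,d)$ with $d\le\min\{\mu,\nu\}$ satisfies
$$(n-1)ma\ge(\nu-d)(\mu-d)-\nu.\tag{5}$$

**Proof.** Take $v_i,\omega_i$ as in Lemma 2(b). Let $\phi,\psi\in\mathbb R^{\nu\times\mu}$ have as rows, for $i<j$, the coefficients of the quadratic forms
$$h\mapsto v_i^\top\Phi(hh^\top)v_j,\qquad h\mapsto(T(h)\omega_i)^\top T(h)\omega_j ,$$
respectively. Let $D=\operatorname{diag}(c_{ij})$, and let $\Gamma\in\mathbb R^{\nu\times d}$ have rows $\gamma_{ij}^\top$. By (C3) and Lemma 2(a), the columns of $\psi-D\phi$ lie in the range of $\Gamma$. By Lemma 2(b), $[D\ \ \Gamma]$ has full row rank.

Choose $\Xi\in\mathbb R^{(\nu-d)\times\nu}$ of full rank, in reduced row echelon form, with $\Xi\Gamma=0$. Then
$$\Xi D\phi=\Xi\psi,\qquad\operatorname{rank}(\Xi D)=\nu-d.\tag{6}$$

The matrix $D$ has $\nu$ parameters, $\Xi$ has at most $d(\nu-d)$, and $\psi$ is determined by $n-1$ matrices of size $a\times m$. Once these are fixed, (6) confines $\phi$ to an affine space of dimension $d\mu$. All possible $\phi$ thus lie in a semialgebraic set of dimension at most
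$$\nu+d(\nu-d)+(n-1)ma+d\mu .$$
If (5) fails, this is less than $\nu\mu$, and the set is null.

For fixed independent $v_i$, the map $\Sigma_B\mapsto\phi$ extends to a linear map on $\mathbb S^{nm}$. It is onto, because every biquadratic form has a symmetric Gram matrix. The preimage of a null set is therefore null. There are only countably many choices of $a$, $d$ and rational $v_i$. ∎

**Theorem 1.** For almost every $\Sigma_B$, all $A$ and $W$, and every $d\le\min\{\mu,\nu\}$,
$$N(d)\ge\frac{n}{(n-1)m}\big[(\nu-d)(\mu-d)-\nu\big].$$
In particular:

(a) Fix $\eta\in(0,1]$. If $d\le(1-\eta)\mu$, then $N(d)\ge(\eta^2/4-o(1))\,n^2m$ as $m\to\infty$, uniformly in $n\ge m$.

(b) If $m\le n/2$ and $0\le\kappa<m$, then
$$\frac{n(n-2)(m-\kappa)}{24}\le N\big(\kappa(\kappa+1)/2\big)\le n^2(m-\kappa)+2n+\kappa .$$

**Proof.** The main bound combines Lemma 1 and Proposition 2. In (a), $\mu-d\ge\eta m^2/2$ and $\nu-d\ge(\eta/2-o(1))n^2$.

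In (b), $d\le n(n-2)/8\le\nu/3$ and $\mu-d\ge2$. The bracket is then at least $\nu(\mu-d)/6$, and $\mu-d\ge m(m-\kappa)/2$. The upper bound is Proposition 1. ∎

Since $N(d)$ is nonincreasing, (b) gives its order for every $d\le m(m-1)/2$.

### 4.3 Uncorrelated rows and Hurwitz's problem

Without slack variables, certificates also give bounds for individual systems.

**Theorem 2.** (a) Suppose that $\Phi\ne0$ and that the rows of $B$ are centered and mutually uncorrelated. Then
$$N(0)=n\,(r(\Phi)+1).$$
If all entries of $B$ are centered and uncorrelated with a common positive variance, then $N(0)=n(1+n*m)$.

(b) Suppose that $m=n$, that $\bar B=I_n$, and that the entries of $\tilde B$ are uncorrelated with variance $\sigma^2>0$. Then
$$\tfrac16\,n\,(n*n)\le N(0)\le n\,(2+n*n).$$

**Proof.** The upper bounds follow from Proposition 1. For the lower bounds, take a certificate of type $(a,b,0)$. By (C2), we can attach to $e_j$ a vector $\omega_j$ with $g_{jj}(e_je_j^\top)=1$. The quadratic form $z\mapsto g_{jj}(zz^\top)$ is nonnegative and vanishes on $e_j^\perp$, so it equals $z_j^2$.

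With Lemma 2(a), this gives $g_{ij}(Z)=c_{ij}Z_{ij}$ for all $i,j$, where $c_{jj}=1$. Taking $Z=I_n$ shows that the $\omega_j$ are independent, so $b\ge n$. By (C3), for $v=(v_1,\dots,v_n)^\top$,
$$\Big\|\sum_jv_jT(h)\omega_j\Big\|^2=\sum_{i,j}c_{ij}v_iv_j\,\Phi(hh^\top)_{ij}.\tag{7}$$
The left side is a sum of $a$ squares of bilinear forms.

In (a), $\Phi(hh^\top)$ is diagonal, so the right side is $v^\top\Phi(hh^\top)v$. Hence $a\ge r(\Phi)$.

In (b), $\Phi(hh^\top)=hh^\top+\sigma^2\|h\|^2I_n$. Restrict $v$ to the first $\lceil n/2\rceil$ coordinates and $h$ to the others. The right side of (7) becomes $\sigma^2\|v\|^2\|h\|^2$. Hence
$$a\ge\lceil n/2\rceil*\lfloor n/2\rfloor\ge(n*n)/6 .$$
The last step splits one vector into two blocks and the other into at most three. Lemma 1 concludes both cases. ∎

**Remark 1.** The Hurwitz–Radon formulas give $8*8=8$ and $n*n=O(n^2/\log n)$; see [16]. Isotropic noise therefore needs asymptotically smaller LMIs than almost every other noise. The full-space and symmetric-space operators have the same spectral radius [1], but they do not need the same number of terms $B_i$. It is the symmetric-space number that governs the size in Theorem 2(a).

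## 5 Size versus conservatism

### 5.1 A reduced-size LMI with guaranteed conservatism

**Proposition 3.** For every system and $0<\varepsilon\le1$, one has $N_\varepsilon\le Cn^2/\varepsilon^2$.

**Proof.** Write $\Psi(\Theta)=\mathbb E\big[[\tilde A\ \tilde B]\,\Theta\,[\tilde A\ \tilde B]^\top\big]=\sum_iJ_i\Theta J_i^\top$. Put $f(u,v)=(v^\top J_iu)_i$, and let $\mathcal F$ be the set of unit vectors in the image of $f$. We may assume that it is nonempty.

The half-spaces $\{g:g^\top f(u,v)>0\}$ are defined by one cubic inequality with $2n+m$ parameters. Their VC dimension is therefore at most $Cn$ [17]. By [18, Theorem 8.3.18], their covering numbers in $L^2$ of any probability measure are at most $(2/t)^{Cn}$ for $0<t<1$. Under the Gaussian measure, the squared distance between two half-spaces is the angle between their normals divided by $\pi$. The Euclidean covering numbers of $\mathcal F$ are thus at most $(C/t)^{Cn}$.

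Dudley's inequality gives $\mathbb E\sup_{x\in\mathcal F}|g^\top x|\le C\sqrt n$ for a standard Gaussian vector $g$. For a standard Gaussian matrix $G$ with $r$ rows, the matrix deviation inequality [18, Theorem 9.1.1] then gives
$$\mathbb E\sup_{x\in\mathcal F}\big|\,\|Gx\|-\sqrt r\,\big|\le C\sqrt n .$$
Hence, for some $r\le Cn/\varepsilon^2$ and with probability at least $0.9$, a fixed multiple $\Pi$ of $G$ satisfies
$$\|f(u,v)\|^2\le\|\Pi f(u,v)\|^2\le(1+\varepsilon)\|f(u,v)\|^2\quad\text{for all }u,v .$$

Set $\hat J_\alpha=\sum_i\Pi_{\alpha i}J_i$. Writing $\Theta\succeq0$ as a sum of matrices $uu^\top$, we obtain
$$\Psi(\Theta)\preceq\sum_{\alpha=1}^r\hat J_\alpha\Theta\hat J_\alpha^\top\preceq(1+\varepsilon)\Psi(\Theta).$$
Let $\hat J_0=[\bar A\ \bar B]$ and $V=\binom XY$. Taking $\Theta=VX^{-1}V^\top$ shows that
$$\begin{pmatrix}X_+-W&[\hat J_0V\ \cdots\ \hat J_rV]\\ *&I_{r+1}\otimes X\end{pmatrix}\succ0\tag{8}$$
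describes a set between $\mathcal C_\varepsilon$ and $\mathcal C$. Its size is $n(r+2)$. ∎

### 5.2 A lower bound for all conservative LMIs

This subsection uses only $2\le m\le n$. Let $m_0=\lfloor m/2\rfloor$, and consider the system
$$A=0,\qquad e_j^\top B=\zeta_j^\top G_j,\qquad G_j=[\,I_{m_0}\ \ jI_{m_0}\ \ 0\,]\in\mathbb R^{m_0\times m},\tag{9}$$
where $\zeta_1,\dots,\zeta_n$ are independent standard Gaussian vectors. Then $\Phi(yy^\top)=\operatorname{diag}(q_j(y))$, with $q_j(y)=\|G_jy\|^2$. For $i\ne j$, the map $y\mapsto(G_iy,G_jy)$ is onto.

If $L$ describes a set between $\mathcal K_{(1+\varepsilon)\Phi}$ and $\mathcal K_\Phi$, then passing to recession cones gives
$$\overline{\mathcal K}_{(1+\varepsilon)\Phi}\subseteq\{L'\succeq0\}\subseteq\overline{\mathcal K}_\Phi .\tag{10}$$
Only (10) will be used. We first bring the pencil to block form.

**Lemma 3.** Let $L'$ have size $N$ and satisfy (10) for system (9). There are linear maps $T_l:\mathbb R^m\to\mathbb R^{a_l\times b}$, $1\le l\le n$, and matrices $E_j\succeq0$, with $\sum_jE_j=I_b$ and $b+\sum_la_l\le N$, such that
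$$T_l(y)^\top T_l(y)\preceq(1+\varepsilon)\sum_jq_j(y)E_j .\tag{11}$$
The spaces $\mathcal V_j=\ker\sum_{i\ne j}E_i$ are nonzero and mutually orthogonal. For all $y_1,\dots,y_n$,
$$\max_{\omega\in\mathcal V_j,\ \|\omega\|=1}\ \sum_l\|T_l(y_l)\omega\|^2\ge\sum_lq_j(y_l).\tag{12}$$

**Proof.** The point $(I,0,I)$ is interior to the smaller cone, so $\ker L'(I,0,I)$ is a common kernel of the pencil. Remove it. For $X=\operatorname{diag}(x_l)$, $Y=[y_1\cdots y_n]$ and $Z=\operatorname{diag}(z_j)$, write
$$L'=\sum_lx_lD_l+\sum_lF_l(y_l)+\sum_jz_jE_j .$$
The $D_l$ and $E_j$ are positive semidefinite, and their total sum is positive definite.

Let $\mathcal N_0$ be the whole space and $\mathcal N_l=\mathcal N_{l-1}\cap\ker D_l$. Let $\mathcal U_l$ be the orthogonal complement of $\mathcal N_l$ in $\mathcal N_{l-1}$, and let $\mathcal U_{n+1}=\mathcal N_n$. For $\delta>0$, make the substitution
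$$(x_l,y_l,z_j)\mapsto(\delta^{2l}x_l,\ \delta^{l+n+1}y_l,\ \delta^{2n+2}z_j),$$
which preserves both cones. Then apply the congruence that multiplies $\mathcal U_l$ by $\delta^{-l}$. The new pencil still satisfies (10) for diagonal $X$ and $Z$.

As $\delta\to0$, the new $D_l$ tends to its $\mathcal U_l$ block, which is positive definite. The new $E_j$ tend to their $\mathcal U_{n+1}$ blocks, whose sum is positive definite. By (10), the new coefficients satisfy
$$\pm F_l(y)\preceq tD_l+t^{-1}(1+\varepsilon)\sum_jq_j(y)E_j\qquad(t>0).$$
Thus $F_l(y)$ stays bounded. It converges, since its entries are monomials in $\delta$. Letting $t\to0$ and $t\to\infty$ in the limiting inequality shows that the limit only couples $\mathcal U_l$ with $\mathcal U_{n+1}$.

After a block-diagonal congruence, the limit pencil has diagonal blocks $x_lI_{a_l}$ and $\sum_jz_jE_j$, with $\sum_jE_j=I_b$, and coupling blocks $T_l(y_l)$. A Schur complement gives (11).

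If the limit pencil is positive definite at a point, so is the rescaled pencil for small $\delta$. Therefore
$$\sum_iz_iE_i\succ\sum_lT_l(y_l)^\top T_l(y_l)\quad\Longrightarrow\quad z_j\ge\sum_lq_j(y_l).$$
By Finsler's lemma, the premise can be met by increasing the $z_i$, $i\ne j$, whenever it holds on $\mathcal V_j$. This proves $\mathcal V_j\ne0$ and (12). Finally, $E_j$ is the identity on $\mathcal V_j$ and zero on $\mathcal V_i$ for $i\neq j$, so these spaces are orthogonal. ∎

The maximizer in (12) depends on the $y_l$. The next lemma replaces it by one vector that is nearly optimal on a large subspace.

**Lemma 4.** Let $\beta(h,\omega)\ge0$ be a quadratic form in each of $h\in\mathbb R^k$ and $\omega\in\mathbb R^b$, with $b\le k/20$, and let $\varepsilon>0$. Suppose that for every $h$ some unit vector $\omega_h$ satisfies $\beta(h,\omega_h)\le\varepsilon\|h\|^2$. Then, for some unit vector $\omega$, at least $3k/4$ eigenvalues of $\beta(\cdot,\omega)$ are at most $200\varepsilon$.

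**Proof.** Let $\mathcal O=\{1\le\|\omega\|\le2\}$ and $\lambda=1/(40\varepsilon)$. For fixed $h$, consider the map $\omega\mapsto\omega/2\pm\omega_h$, with the sign of $\omega^\top\omega_h$. It sends $\mathcal O$ injectively into itself, with Jacobian $2^{-b}$. Moreover,
$$\beta(h,\omega/2\pm\omega_h)\le\tfrac12\beta(h,\omega)+2\varepsilon\|h\|^2 .$$
Consequently,
$$\int_{\mathcal O}e^{-\lambda\beta(h,\omega)}d\omega\ge2^{-b}e^{-\|h\|^2/20}\int_{\mathcal O}e^{-\lambda\beta(h,\omega)/2}d\omega .$$
Multiply by $e^{-\|h\|^2}$, integrate over $h$, and evaluate the Gaussian integrals for each $\omega$. It follows that, for some $\omega\in\mathcal O$, the eigenvalues $\tau_i$ of $\beta(\cdot,\omega)$ satisfy
$$\prod_{i=1}^k\frac{1.05+\lambda\tau_i/2}{1+\lambda\tau_i}\ge4^{-b}>0.93^k .$$
Every factor is at most $1.05$, and it is below $0.6$ when $\tau_i>200\varepsilon$. Since $1.05\cdot0.6^{1/4}<0.93$, at most $k/4$ eigenvalues exceed $200\varepsilon$. Normalizing $\omega$ does not increase them. ∎

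**Theorem 3.** Let $0\le\varepsilon\le1$, with $0^{-2}=\infty$. Every system satisfies
$$N_\varepsilon\le C\,n^2\min\{m,\varepsilon^{-2}\},$$
and system (9) satisfies
$$N_\varepsilon\ge c\,\big(n^2+nm\min\{n,\varepsilon^{-2}\}\big).$$
In particular, when $m/n$ is bounded below, the largest value of $N_\varepsilon$ has order $n^2\min\{n,\varepsilon^{-2}\}$.

**Proof.** The upper bound follows from Propositions 1 and 3. For the lower bound, apply Lemma 3 to a pencil of size $N$ satisfying (10).

*The term $n^2$.* Take all $y_l=e_1$, so that $q_j(y_l)=1$. By (11), $\|T_l(e_1)\|^2\le2$. Summing (12) over the orthogonal spaces $\mathcal V_j$ gives
$$n^2\le\sum_l\|T_l(e_1)\|_F^2\le2\sum_la_l\le2N .$$
This settles the case $\varepsilon>1/400$. Since (10) for $\varepsilon=0$ implies (10) for every $\varepsilon>0$, we may assume $0<\varepsilon\le1/400$. We may also assume $N\le n^2m_0/40$, as otherwise we are done. Then a set $\mathcal J$ of at least $n/2$ indices satisfies $\dim\mathcal V_j\le nm_0/20$.

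*Fixing the vectors.* Let $j\in\mathcal J$ and $\omega\in\mathcal V_j$. By (11), $T_l(y_l)\omega$ depends on $y_l$ only through $h_l=G_jy_l$, and
$$\beta_j(h_1,\dots,h_n,\omega)=\sum_l\Big[(1+\varepsilon)\|h_l\|^2\|\omega\|^2-\|T_l(y_l)\omega\|^2\Big]\ge0 .$$
By (12), Lemma 4 applies with $k=nm_0$ and yields a unit vector $\omega_j$. The form $\beta_j(\cdot,\omega_j)$ is block diagonal in $l$. Hence there are subspaces $\mathcal H_{lj}\subseteq\mathbb R^{m_0}$, with $\sum_l\dim\mathcal H_{lj}\ge3nm_0/4$, on which the $l$-th bracket is at most $200\varepsilon\|h_l\|^2$.

*Near-orthogonality.* Fix $l$. Define $R_j:\mathcal H_{lj}\to\mathbb R^{a_l}$ by $R_j(G_jy)=T_l(y)\omega_j$. Then $\frac12I\preceq R_j^\top R_j\preceq2I$.

For $i\ne j$, $h\in\mathcal H_{li}$ and $h'\in\mathcal H_{lj}$, choose $y$ with $G_iy=h$ and $G_jy=h'$. Compress the difference of the two sides of (11) to $\omega_i,\omega_j$. The result is positive semidefinite. Its diagonal entries are at most $200\varepsilon\|h\|^2$ and $200\varepsilon\|h'\|^2$, and its off-diagonal entry is $-(R_ih)^\top R_jh'$. Thus $\|R_i^\top R_j\|\le200\varepsilon$.

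*Rank.* The Gram matrix $Q=(R_i^\top R_j)_{i,j\in\mathcal J}$ has order $k_l=\sum_j\dim\mathcal H_{lj}$ and rank at most $a_l$. It satisfies
$$\operatorname{tr}Q\ge k_l/2,\qquad\|Q\|_F^2\le4k_l(1+10^4n\varepsilon^2).$$
Using $(\operatorname{tr}Q)^2\le\operatorname{rank}(Q)\|Q\|_F^2$ and summing over $l$, we obtain
$$N\ge\frac{\sum_lk_l}{16(1+10^4n\varepsilon^2)}\ge\frac{3n^2m_0}{128(1+10^4n\varepsilon^2)}\ge c\,nm\min\{n,\varepsilon^{-2}\}.\qquad∎$$

The two bounds also match for all $2\le m\le n$ when $\varepsilon$ is bounded below or $\varepsilon\le n^{-1/2}$.

## 6 Covariance-stabilizing controller design

The set $\mathcal S$ is a section of $\mathcal C$, so $N^{\rm st}_\varepsilon\le N_\varepsilon$. In particular, every solution of (8) with $X_+=X$ gives a stabilizing gain $YX^{-1}$. That LMI is feasible whenever the system remains mean-square stabilizable after its multiplicative noise covariance is multiplied by $1+\varepsilon$.

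A section could have a much smaller description, and the singular matrices $X$ used in Lemma 1 are no longer available. The next lemma reaches them along a line that leaves the feasible set. Let $\Sigma$ be the second-moment matrix of $\operatorname{vec}[A\ B]$, and let $\Phi^\circ(U)$ be the leading block of order $n-1$ of $\Phi(U)$.

**Lemma 5.** Suppose that $\Sigma\succ0$ and that the system is mean-square stabilizable. For almost every $W$, the map $\Phi^\circ$ has a certificate of type $(a,b,0)$ with $na\le N_0^{\rm st}$.

**Proof.** For a stabilizing gain $K$, put
$$X_K(t)=(I-\mathcal T_K)^{-1}(W+te_ne_n^\top).$$
The coefficient of $t$ dominates $\mathcal T_K(e_ne_n^\top)\succ0$. The constant term is a bijective linear function of $W$. Hence, for almost every $W$, the polynomial $\det X_K(t)$ has $n$ distinct real roots for every rational stabilizing $K$.

Let $L$ describe $\mathcal S$ without slack variables. The matrix $P_t(K)=L(X_K(t),KX_K(t))$ is affine in $t$, and positive semidefinite for $t\ge0$. The stabilizing gains at which $P_1$ has maximal rank form a nonempty open set. Fix a rational $K$ in it, and let $R(\cdot)$ be a smooth local basis of $\ker P_1(\cdot)$. Since $2P_1=P_0+P_2$, we have $P_tR\equiv0$ for every real $t$.

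Use the affine coordinates $\Delta=Y-KX$ and
$$Z=X-W-\mathcal T_K(X)-\mathbb E\big[B\Delta(A+BK)^\top+(A+BK)\Delta^\top B^\top\big].$$
Then $\mathcal S=\{X\succ0,\ Z\succ\Phi(\Delta X^{-1}\Delta^\top)\}$, and $L=P_0+L_1(Z)+L_2(\Delta)$ with $L_1,L_2$ linear. Writing $X'=X_{K+H}(t)$, we have
$$P_t(K+H)=P_t+L_1(\Phi(HX'H^\top))+L_2(HX').$$
The first relation in (2) gives
$$P_t\dot R(H)=-L_2(HX_K(t))R.\tag{13}$$
Taking $t=1$ and multiplying by $R^\top$ shows that $R^\top L_2(\cdot)R=0$. With $\mathcal E=R^\top L_1(\cdot)R$, the second relation in (2) becomes
$$\mathcal E\big(\Phi(HX_K(1)H^\top)\big)=\dot R(H)^\top P_1\dot R(H).\tag{14}$$

For $Z\succeq0$, the ray $\{(tZ,0):t\ge0\}$ in these coordinates lies in $\overline{\mathcal S}$. Thus $\mathcal E(Z)\succeq0$, which gives (C1). Also $\mathcal E(e_ne_n^\top)=R^\top(P_1-P_0)R=0$. Positivity at $(z+te_n)(z+te_n)^\top$ for all real $t$ then shows that $\mathcal E(Z)$ depends only on the leading block of order $n-1$.

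For $v\perp e_n$, duality gives $v^\top Zv=\operatorname{tr}(\Lambda L)$ with $\Lambda\succeq0$. Here $\operatorname{tr}(\Lambda P_1)=0$, which gives (C2) as in Lemma 1.

Let $t_1,\dots,t_n$ be the roots of $\det X_K(t)$. Choose $u_l\in\ker X_K(t_l)$ with $u_l^\top X_K(1)u_l=1$. By (14), each $T_l(h)=P_1^{1/2}\dot R(hu_l^\top)$ satisfies (C3). By (13), $P_{t_l}\dot R(hu_l^\top)=0$. For $i\ne l$, the matrix $P_1$ is an affine combination of $P_{t_i}$ and $P_{t_l}$, so $T_i(h')^\top T_l(h)=0$. We conclude as in Lemma 1. ∎

**Theorem 4.** (a) For almost every $\Sigma$ for which the system is mean-square stabilizable, and almost every $W$,
$$\tfrac14\,n(n-3)m\le N_0^{\rm st}\le n^2m+n .$$

(b) Suppose that $m=n$, that $\bar B=I_n$, and that the entries of $[\tilde A\ \tilde B]$ are uncorrelated with a common positive variance. If the system is mean-square stabilizable, then for almost every $W$,
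$$\tfrac16\,n\,(n*n)\le N_0^{\rm st}\le n\,(2+n*n).$$

(c) For $0\le\varepsilon\le1$, the upper bound of Theorem 3 holds for $N_\varepsilon^{\rm st}$ for every system, and the lower bound holds for some stabilizable system.

**Proof.** The upper bounds are inherited from $\mathcal C$. For (a), apply Proposition 2 to the first $n-1$ rows of $B$, with $d=0$. Since $\mu-1\ge m^2/2$, it gives $a\ge(n-3)m/4$, and Lemma 5 applies.

For (b), the proof of Theorem 2(b) uses only the first $\lceil n/2\rceil$ rows. It therefore applies to the certificate of Lemma 5.

For (c), let $B_1$ be the matrix (9) with $n_1=\lfloor n/2\rfloor$ rows and $\min\{m,n_1\}$ columns, and let $\Phi_1(U)=\mathbb E[B_1UB_1^\top]$. Take $A=0$ and $W=I_n$, and let $B$ be zero except for $B_1$ in its lower left corner. Restrict to $X=\operatorname{diag}(X_1,Z)$, with an extra middle entry equal to $2$ if $n$ is odd. Let $Y$ be zero except for an upper left block $Y_1$. The resulting section of $\mathcal S_\varepsilon$ is
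$$X_1\succ I,\qquad Z\succ I+(1+\varepsilon)\Phi_1(Y_1X_1^{-1}Y_1^\top).$$
Its closure has recession cone $\overline{\mathcal K}_{(1+\varepsilon)\Phi_1}$. The restricted pencil thus satisfies (10), and the proof of Theorem 3 applies. ∎

**Remark 2.** Part (b) covers the systems of the timing experiment in [1], provided their random entries are uncorrelated and an additive noise is included. For $n=m=8$, the sizes are as follows.

| Condition | Size | Necessary for stabilizability |
|---|---|---|
| Synthesis LMI of [2] | 1032 | yes |
| Reduced LMI of [1] | 320 | no |
| LMI (1), using $8*8=8$, no slack variables | 80 | yes |
| Slack matrix as in [3], 36 slack variables | 24 | yes |

## 7 Discussion & Conclusion

We have quantified two ways of shrinking the LMI for the covariance recursion. For large $m$ and almost every system, an exact LMI of size $o(n^2m)$ needs nearly all of the $m(m+1)/2$ slack variables of the known construction. Without slack variables, any fixed margin on the noise covariance brings the size down to $O(n^2)$. When $m$ is proportional to $n$, the dependence on that margin is optimal in the worst case.

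The lower bounds concern solution sets in the variables $(X,Y,X_+)$ or $(X,Y)$, which is what matters once costs or other constraints are attached. They do not apply to pure feasibility tests or to conditions written in other variables, such as that of [1]. They do not bound solver time.

Three questions remain open here. The bounds of Theorem 3 do not match when $m\ll n$ and $n^{-1/2}\ll\varepsilon\ll1$. The trade-off with slack variables is proved for $\mathcal C$ but not for $\mathcal S$. LMIs that use both slack variables and conservatism are not covered.
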